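# SINGLE TRACE INVARIANTS REACH THE STATISTICAL THRESHOLD OF TENSOR PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the spiked tensor $\mathbf T=\beta v^{\otimes k}+\mathbf Z$ of dimension $n$ and order $k\ge3$. The trace invariant framework detects the spike by evaluating one graph on $\mathbf T$, and recovers it by cutting an edge of that graph. Its guarantees require $\beta$ of order $n^{k/4}$, and this scale was stated to be a barrier for any single graph. We show that there is no such barrier when the degree may grow with $n$. (i) One explicit connected graph of degree $O(n\log^7n)$ detects and recovers the spike down to the information-theoretic threshold for recovery, $\lambda_c\sqrt n$, with the exact constant and the optimal correlation. (ii) For $L\le n$, one graph of degree $O(L\log^6n)$ works from $\beta=n^{k/4}L^{-(k-2)/4}\log^5n$. For the mean and variance criterion of the framework, this dependence on the degree is optimal up to logarithms. The main tool is a finite graph in which the noise itself performs an addition.

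## 1 INTRODUCTION

Contraction of indices is the basic operation on tensors, and it is natural to ask how much information it can extract without the help of any other operation. Tensor PCA (Richard & Montanari (2014)) gives this question a precise form. We observe

$$\mathbf T=\beta v^{\otimes k}+\mathbf Z,\tag{1}$$

where $v\in\mathbb R^n$ is an unknown unit vector and $\mathbf Z$ has independent $\mathcal N(0,1)$ entries.

The paper *A new framework for tensor PCA based on trace invariants*, cited below as [TI], attaches a detection algorithm and a recovery algorithm to each graph. Its Theorems 5 and 7 give graphs that work at $\beta=O(n^{k/4})$. Its Theorem 4 states that no single graph works below $n^{k/4}$.

**Related work** The framework was developed further by Ouerfelli et al. (2022). Its simplest graph, the melon, corresponds to unfolding, whose sharp threshold is of order $n^{k/4}$ (Ben Arous et al. (2021)). We know of no better order for a single graph.

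The methods that go lower rely on sums. Gurau (2020) uses an infinite series of invariants. Kunisky et al. (2024) study linear combinations of invariants of degree $d$. They obtain the scale $n^{k/4}d^{-(k-2)/4}$ of Kunisky et al. (2022), and explain the gain by the number of different graphs available. Corresponding algorithms use Kikuchi or bosonic matrices (Wein et al. (2019), Hastings (2020), Kothari & Xu (2025)) or families of hypergraphs (Li (2025)). The statistical threshold $\lambda_c\sqrt n$ is attained by maximum likelihood (Jagannath et al. (2020)).

Our contribution is to reach all of these scales with one graph. In particular, [TI, Theorem 4] needs a restriction on the degree. Its proof compares the noise with the term in which every vertex carries the spike. In our graphs most vertices act through the noise, and their role is to average over the ways of wiring the other vertices. The results concern the statistical power of an invariant. We do not claim faster algorithms than those cited above.

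**Notations** The order $k$ is fixed and $n\to\infty$. "With high probability" means with probability tending to one. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\tilde O$ for bounds up to powers of $\log n$. We set

$$\delta=n^{-1/5},\qquad T(a)=\langle\mathbf T,a^{\otimes k}\rangle,\qquad \mu(\mathbf T)=\max_{a\in\mathbb R^n,\ \|a\|=1}|T(a)|.$$

The symbols $\mathbb E_0$ and $\mathrm{sd}_0$ denote the mean and standard deviation at $\beta=0$. The operator $S$ swaps the factors of $\mathbb R^n\otimes\mathbb R^n$. **Throughout, $0\le\beta\le n^{k/4}\log n$.** Above this range the melon already works.

## 2 GENERAL CONSTRUCTION

### 2.1 What is a single graph allowed to do?

A graph $\mathcal G$ of degree $d$ has $d$ vertices. Each vertex is a copy of $\mathbf T$, with $k$ half-edges coloured by index position. Contracting along the edges gives the scalar $I_{\mathcal G}(\mathbf T)$. As in [TI], an edge may join different colours. Cutting an edge $e$ gives an $n\times n$ matrix $M_{\mathcal G,e}(\mathbf T)$. We use the two procedures of [TI].

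> **Algorithm 1 (detection).** Compare $I_{\mathcal G}(\mathbf T)$ with a deterministic cutoff. In [TI] the cutoff is set by $\mathbb E_0I_{\mathcal G}$ and $\mathrm{sd}_0I_{\mathcal G}$.
>
> **Algorithm 2 (recovery).** Return a top unit eigenvector $\hat v$ of $M_{\mathcal G,e}(\mathbf T)$.

A *network* is a graph with open half-edges, called legs. We freely multiply networks by deterministic positive constants, since this affects neither procedure.

### 2.2 How can a graph add?

**Lemma 1.** *For every fixed integer $K'\ge1$ there is a connected network with two input and two output legs, of size depending only on $k$ and $K'$, with the following property. Its value $g$, normalised by a fixed power of $n$, commutes with $S$. With probability $1-O(e^{-n\log^8n})$ we have $\|\mathbf T\|_F^2\le2n^k$ and*

$$g=(A\otimes A)(\alpha_1I+\alpha_2S)+O(n^{-K'})\tag{2}$$

*in operator norm, where $A=I+O(\delta)$ is symmetric and $\alpha_1,\alpha_2=1+O(\delta)$.*

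We call this the *good event*. The matrix $A$ is random and only moderately close to $I$. What matters is that the same $A$ appears on both wires and in both terms.

### 2.3 How can a graph average over permutations?

Fix $K=k+5$ and $\varepsilon=n^{-4K-4}$. A *register* consists of $W=2^m$ wires indexed by $\mathbb F_2^m$, where $2\le W\le n^2$. Each wire carries $\mathbb R^n$. Layer $s$ applies a two-wire gate along every edge of direction $s$ of the hypercube. A *sweep* applies layers $1,\dots,m$. A *circuit* consists of $\lceil2304\,m^3(K\log n+1)\rceil$ sweeps, so it has $N=O(W\log^5n)$ gates.

A circuit is *accurate* if, for some $|\gamma|\le\frac12$, each of its gates is within $\varepsilon$ of

$$G=\tfrac12(I+S)+\tfrac\gamma2(I-S).$$

Let $C$ be the circuit whose gates all equal $g/2$, with $K'=4K+5$. It is a connected network, and it commutes with translations of $\mathbb F_2^m$ because $g$ commutes with $S$. On the good event,

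$$C=B^{\otimes W}U,\qquad\|B-I\|\le n^{-1/6},\qquad U\text{ accurate}.\tag{3}$$

Indeed, each layer contributes a factor $\big(\sqrt{(\alpha_1+\alpha_2)/2}\,A\big)^{\otimes W}$, which commutes with permutations of wires. Moving these $O(\log^5n)$ factors to the left changes the norm of each error by a factor $1+o(1)$. Likewise, $U_D=D^{\otimes W}U(D^{-1})^{\otimes W}$ is accurate whenever $D$ has condition number at most $\log n$.

For a set $J$ of wires, let $P_{J^c}$ be the average of all permutations of the other wires. The *level* $\Lambda$ is the operator equal to $W-\pi_1$ on the isotypic component of $\mathfrak S_W$ indexed by the partition $\pi$. Level zero is the symmetric subspace.

**Lemma 2.** *Let $U$ be an accurate circuit and let $n$ be large.*

*(a) We have $\ U^\top U\preceq U^\top e^{2\Lambda}U\preceq4\sum_Jn^{-2K|J|}P_{J^c}$.*

*(b) Let $x$ be a real unit vector. Let $\Omega=\bigotimes_b\Omega_b$ be a product of tensors on disjoint sets of wires, filling a bounded number $p$ of registers. Let $y_b$ be the contraction of $\Omega_b$ with $x$ in every index. If $\|\Omega_b\|_F\le n^{k+1}|y_b|$ for all $b$, then*

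$$\big|\langle\Omega,(U^\top x^{\otimes W})^{\otimes p}\rangle\big|\ge\tfrac12\prod_b|y_b|.$$

## 3 APPLICATIONS OF THE CONSTRUCTION

### 3.1 A graph that computes the maximum likelihood

Choose powers of two $L\in[n\log n,2n\log n]$ and $w\in[\log n,2\log n]$, and put $W=wL$. Let $\iota$ be the identity matrix viewed as a tensor of order two, that is, a bare edge. Define

$$\Omega=\big(\mathbf T\otimes\mathbf T\otimes\iota^{\otimes(w/2-k)}\big)^{\otimes L},\qquad\Psi=C\,\Omega.$$

The last $\log_2L$ bits of a wire specify its factor in the $L$-fold product. Let $\mathcal G_*$ be the graph obtained by joining the network $\Psi$ to its mirror image, and let $e$ be any joining edge. Then $I_{\mathcal G_*}=c_n\|\Psi\|^2$ for an explicit $c_n>0$. The graph is connected, has degree $O(n\log^7n)$, and depends only on $n$ and $k$.

**Theorem 3.** *(i) With high probability, $(I_{\mathcal G_*}(\mathbf T)/c_n)^{1/(4L)}=(1+o(1))\,\mu(\mathbf T)$.*

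*(ii) Let $q\in(\frac12,1]$. Suppose that for each $\eta>0$ there is $\zeta>0$ such that, with high probability, all unit vectors $a$ with $|T(a)|\ge(1-\zeta)\mu(\mathbf T)$ satisfy $\langle a,v\rangle^2\ge q-\eta$. Then Algorithm 2 gives $\langle\hat v,v\rangle^2\ge q-o(1)$ with high probability.*

Define

$$\lambda_c=\sup\{\lambda\ge0:\ \lambda^2t^k+\log(1-t)+t\le0\text{ for all }t\in[0,1)\}.$$

For $k=3$ this gives $\lambda_c\approx1.207$. For $\lambda>\lambda_c$, let $q_*(\lambda)$ be the largest root in $(0,1)$ of $k\lambda^2q^{k-2}(1-q)=1$.

**Corollary 4.** *Let $\beta=\lambda\sqrt n$ with $\lambda>\lambda_c$ fixed. On $\mathcal G_*$, Algorithm 1 with a suitable cutoff has vanishing error probabilities, and Algorithm 2 gives $\langle\hat v,v\rangle^2\ge q_*(\lambda)-o(1)$ with high probability. If $\beta/\sqrt n\to\infty$, the same holds with $1$ in place of $q_*$.*

For uniformly random $v$, no estimator has non-vanishing correlation below $\lambda_c$, and none improves on $q_*$ above it (Jagannath et al. (2020)). The recovery guarantee is therefore optimal among all procedures.

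### 3.2 The threshold as a function of the degree

Let $h=\lfloor k/2\rfloor$ and $\nu=n^{k-2h}\in\{1,n\}$. View $\mathbf T$ as $\nu$ matrices $T_z$ of size $n^h\times n^h$. The operator

$$Y=\sum_zT_z\otimes T_z^\top$$

is a network with two vertices, acting on $2h$ wires. Let $L$ now be any power of two with $2\le L\le n$. Take $2h$ registers of $L$ wires, and let the $j$-th copy of $Y$ act on wire $j$ of every register. With $r=\lceil\log n\rceil$, put

$$X=C^{\otimes2h}\,Y^{\otimes L}\,(C^\top)^{\otimes2h},\qquad I_{\mathcal G_L}\propto\mathrm{Tr}\,(XX^\top)^r.$$

The graph $\mathcal G_L$ is connected and has degree $O(L\log^6n)$. Contracting it gate by gate takes $n^{O(L)}$ operations. Let $e$ be an edge between two consecutive factors $XX^\top$.

**Theorem 5.** *If $\beta\ge n^{k/4}L^{-(k-2)/4}\log^5n$, then, in probability,*

$$\frac{I_{\mathcal G_L}(\mathbf T)-\mathbb E_0I_{\mathcal G_L}}{\mathrm{sd}_0I_{\mathcal G_L}}\to\infty\qquad\text{and}\qquad\langle\hat v,v\rangle^2\to1.$$

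*The expectation of the ratio also tends to infinity.*

The converse is the known low-degree bound (Kunisky et al. (2022; 2024)), restated in our normalisation.

**Proposition 6.** *If $\mathcal G$ has degree at most $d=d(n)$ and $\beta=o(n^{k/4}d^{-(k-2)/4})$, then $(\mathbb EI_{\mathcal G}(\mathbf T)-\mathbb E_0I_{\mathcal G})/\mathrm{sd}_0I_{\mathcal G}\to0$.*

For bounded $d$, this is the barrier found in [TI].

## 4 CONCLUSION

One trace invariant of nearly linear degree recovers the spike as well as any estimator can. At smaller degrees, one invariant matches linear combinations of invariants up to logarithms. The constants in Lemma 1 are very large, so these graphs are not suitable for numerical experiments. It remains open to remove the logarithms in Theorem 5 and to treat symmetrised noise.

## REFERENCES

[TI] Anonymous. A new framework for tensor PCA based on trace invariants. Manuscript.

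D. Aharonov, I. Arad, Z. Landau, U. Vazirani. The detectability lemma and quantum gap amplification. *STOC*, 2009.

I. Arad, T. Kuwahara, Z. Landau. Connecting global and local energy distributions in quantum spin models on a lattice. *J. Stat. Mech.*, 2016.

G. Ben Arous, D. Z. Huang, J. Huang. Long random matrices and tensor unfolding. arXiv:2110.10210, 2021.

A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319, 2001.

S. Dartois, B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.

P. Diaconis, L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.* 21, 1993.

P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57, 1981.

R. Gurau. On the generalization of the Wigner semicircle law to real symmetric tensors. arXiv:2004.02660, 2020.

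A. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.

M. Hastings. The asymptotics of quantum max-flow min-cut. *Commun. Math. Phys.* 351, 2017.

M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4, 2020.

P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter, Z. Yang. Holographic duality from random tensor networks. *JHEP*, 2016.

A. Jagannath, P. Lopatto, L. Miolane. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* 30, 2020.

E. Knill, R. Laflamme. Theory of quantum error-correcting codes. *Phys. Rev. A* 55, 1997.

P. Kothari, J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061, 2025.

D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735, 2024.

D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. *ISAAC Congress proceedings*, 2022.

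Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904, 2025.

M. Ouerfelli, M. Tamaazousti, V. Rivasseau. Random tensor theory for tensor decomposition. *AAAI*, 2022.

E. Richard, A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

## A USEFUL THEOREMS

**Levels.** Let $\Pi_i$ project onto level $i$, and let $S_{xy}$ swap wires $x$ and $y$. By the branching rule, the representation $\pi$ has a vector fixed by $\mathfrak S_{W-i}$ exactly when $\pi_1\ge W-i$. So the levels at most $i$ are spanned by the ranges of the $P_{J^c}$ with $|J|\le i$. It follows that an operator on two wires changes the level by at most two. We also have

$$\tfrac W2\Lambda\preceq\sum_{x<y}(I-S_{xy})\preceq2W\Lambda,\qquad\Pi_i\preceq\sum_{|J|=i}P_{J^c}.\tag{4}$$

For the first inequality, $\sum S_{xy}$ acts on $\pi$ as the sum of its contents (see Diaconis & Shahshahani (1981)), which is at most $W(\pi_1-1)/2$. For the second, evaluate this central element on a vector fixed by $\mathfrak S_{\pi_1}$. For the third, the right side is central and positive semidefinite. On a partition $\pi$ of level $i$ it acts as $\binom Wi f^{\bar\pi}/f^\pi$, where $f$ counts standard tableaux and $\bar\pi$ is $\pi$ without its first row. This ratio is at least one, because a tableau is determined by its part below the first row.

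**Symmetric subspace** (see Harrow (2013)). The symmetriser on $p$ wires equals $\binom{n+p-1}{p}\mathbb E(yy^*)^{\otimes p}$, where $y$ is a uniform unit vector of $\mathbb C^n$.

**Pairing bound** (Buchholz (2001)). Consider a product of $2p$ matrices, each drawn from a family $(F_\alpha)$ with $\|\sum F_\alpha F_\alpha^\top\|\le\sigma^2$ and $\|\sum F_\alpha^\top F_\alpha\|\le\sigma^2$. Identify the indices in pairs and sum over them. The result has norm at most $\sigma^{2p}$. To see this, give each pair an auxiliary space carrying its index. The sum becomes a product of block rows and block columns, each of norm at most $\sigma$.

**Top eigenvector.** If $\rho\succeq0$, $\mathrm{Tr}\rho=1$ and $v^\top\rho v>\frac12$, then its top eigenvector satisfies

$$\langle\hat v,v\rangle^2\ge v^\top\rho v.\tag{5}$$

Indeed, with top eigenvalue $p>\frac12$ and $t=\langle\hat v,v\rangle^2$, we have $v^\top\rho v\le pt+(1-p)(1-t)\le\max(t,\frac12)$.

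**Maximum likelihood** (Jagannath et al. (2020)). For $\beta=\lambda\sqrt n$, the quantity $n^{-1/2}\max_{\|a\|=1}T(a)$ converges in probability to a constant $\mathcal E(\lambda)$. This constant equals $\mathcal E(0)$ for $\lambda\le\lambda_c$. For $\lambda>\lambda_c$,

$$\mathcal E(\lambda)=\sqrt k\,\frac{1+\lambda^2q_*^{k-1}}{\sqrt{1+k\lambda^2q_*^{k-1}}}=\lambda q_*^{k/2}+\sqrt{k(1-q_*)}.\tag{6}$$

This result is used only for Corollary 4.

## B GAUSSIAN ESTIMATES

Write $:\!F\!:$ for the Wick ordering of a network $F$ with respect to the noise. In Gaussian moments, Wick ordering forbids propagators inside one copy of $F$.

**Lemma 7.** *Let $F$ be a network with $s\le4$ vertices whose edges join equal colours, and whose legs are divided into rows and columns. Suppose that, for some colour $c\ne1$, all legs have colour $1$ or $c$, and every component of the subgraph with these two colours is a path from a row leg to a column leg. Then $\|:\!F\!:(\mathbf T)\|=\tilde O(n^{ks/4})$ with probability at least $1-e^{-n\log^8n}$.*

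*Proof.* Put $t=\lceil n\log^8n\rceil$ and expand $\mathbb E\,\mathrm{Tr}(:\!F\!:\;:\!F\!:^\top)^t$. A term chooses $j$ of the $2st$ vertices to carry the spike and pairs the others. Its weight is $\beta^jn^{\#\text{closed faces}}$, since a face ending at spikes contributes $\|v\|^2=1$.

Edges of colours other than $1$ and $c$ lie inside copies of $F$. Their closed faces therefore contain at least four noise vertices each, so each such colour has at most $(2st-j)/4$ closed faces.

Insert this bound and then drop the restriction on pairings. We obtain $n^{(k-2)st/2}$ times the same moment for the two-colour network evaluated on the matrix $X_0=Z_0+\beta n^{-(k-2)/4}vv^\top$, where $Z_0$ is $n\times n$ standard Gaussian. That network has norm at most $\|X_0\|^s$ and dimension at most $n^2$. The $L^{2st}$ norm of $\|X_0\|$ is $\tilde O(\sqrt n)$. Markov's inequality finishes the proof. ∎

Let $V:\mathbb R^n\to(\mathbb R^n)^{\otimes(k-1)}$ be $n^{-(k-1)/2}\mathbf T$, with colour $1$ as input. Put $M=V^\top V$ and $\Phi(\Delta)=V^\top(\Delta\otimes I)V$, where $\Delta$ acts on any one output.

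For a symmetric matrix $H$, define three tensors of order four by

$$e_1[H]_{abcd}=H_{ab}H_{cd},\qquad e_2[H]_{abcd}=H_{ad}H_{bc},\qquad e_3[H]_{abcd}=H_{ac}H_{bd}.$$

Unless another flattening is named, such tensors are read as operators with rows $(a,c)$ and columns $(b,d)$. Thus $e_1:=e_1[I]=I$ and $e_2:=e_2[I]=S$.

Divide the colours $2,\dots,k$ into groups of sizes $p_1,p_2,p_3$, with $p_1,p_2\ge1$. Let $Q_p$ be the network with four vertices in which colour $1$ is open and group $i$ joins the vertices by the pairing of $e_i[\cdot]$.

**Lemma 8.** *With probability $1-O(e^{-n\log^8n})$, the following hold.*

*(a) $\|M-I\|=\tilde O(n^{1-k/2})$.*

*(b) $\|\Phi(\Delta)-n^{-1}(\mathrm{Tr}\Delta)I\|_F\le\tilde O(n^{-1/2})\|\Delta\|_F$ for all $\Delta$.*

*(c) $n^{1-k}Q_p=\sum_in^{p_i}e_i[M]+\tilde O(n)$ in each of the three square flattenings.*

*Proof.* In (a) and (b), the difference is $n^{1-k}$ times a Wick-ordered network with two vertices, so Lemma 7 applies. For (c), collecting the terms with one or two internal propagators gives the identity

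$$Q_p=\;:\!Q_p\!:+\;n^{k-1}\sum_in^{p_i}\big(e_i[M]-e_i[M-I]\big).$$

For each flattening, some colour group joins row vertices to column vertices. Lemma 7 thus bounds $:\!Q_p\!:$ by $\tilde O(n^k)$. Finally, $p_i\le k-2$ and $\|e_i[M-I]\|_F=\|M-I\|_F^2=\tilde O(n^{3-k})$. ∎

## C THE ADDITION GRAPH

This section proves Lemma 1. The argument is deterministic on the event of Lemma 8, and part (a) of that lemma already gives $\|\mathbf T\|_F^2\le2n^k$.

The treatment of $I$ and $S$ as two values of a spin comes from random tensor networks (Hayden et al. (2016); see Hastings (2017) for identical tensors). Step 3 is an approximate form of the error correction condition of Knill & Laflamme (1997). A *port* is an ordered group of four legs.

**Step 1: a filter of rank two.** Take $p_1=p_2=\lfloor(k-1)/2\rfloor$, so that $p_3\le1$. By Lemma 8(c),

$$Q:=n^{1-k-p_1}Q_p=e_1[M]+e_2[M]+\Xi,$$

where $\Xi$ has norm $\tilde O(1)$ in the flattenings $ab|cd$ and $ad|bc$. Call the legs $a,b,c,d$ output, right, input and left. Put four copies of $Q$ in a ring, joining each right leg to the next left leg, and divide by $n^2$. This gives an operator $R$ on $(\mathbb R^n)^{\otimes4}$.

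Expand each copy of $Q$ into its three terms. The terms $e_2[M]$ and $\Xi$ have norm $\tilde O(1)$ when read rightward, from (input, left) to (output, right). The terms $e_1[M]$ and $\Xi$ have norm $\tilde O(1)$ when read leftward. Except in the two words where $e_1[M]$ and $e_2[M]$ alternate, we can choose directions that change zero or two times around the ring. With no change, closing the ring is a partial trace and costs a factor $n$. With two changes, one ring edge is created as $\iota$ and one is contracted with $\iota$, at a cost of $\sqrt n$ each.

Evaluating the two alternating words, we obtain

$$R=f_1f_2^\top+f_2f_1^\top+\tilde O(1/n),\qquad f_i=e_i[M^2]/n.$$

The vectors $f_1,f_2$ are orthonormal up to $O(\delta)$. Hence $R$ has two singular values $1+O(\delta)$, and the others are $\tilde O(1/n)$. Its leading left singular plane is within $\tilde O(1/n)$ of the span of $f_1,f_2$. Let $x_i$ be the projection of $nf_i$ onto this plane. Then

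$$x_i=e_i[M^2]+F_i,\qquad\|F_i\|_F=\tilde O(1).$$

For each fixed $j$, the network $(RR^\top)^j$, which we call a *filter*, satisfies

$$(RR^\top)^j=n^{-2}\sum_{i,i'\in\{1,2\}}\gamma_{ii'}x_ix_{i'}^\top+O(n^{-j}),\qquad(\gamma_{ii'})=I+O(\delta).\tag{7}$$

The bounds on $\Xi$ also give $n^{-2}\langle Q,x_i\rangle=1+O(\delta)$.

**Step 2: trees test unanimity.** Put $V_0=I$ and $V_{j+1}=V_j^{\otimes(k-1)}V$. For fixed $j$, we have $A_j:=V_j^\top V_j=I+\tilde O(n^{-1/2})$. Define

$$\tau_j\big((y_u)_u\big)=(V_j\otimes V_j)^\top\Big(\bigotimes_uy_u\Big)(V_j\otimes V_j),$$

where $y_u$ acts on the two copies of leaf $u$. This is a network with one root port and $(k-1)^j$ leaf ports. As a multilinear map, it is bounded in operator norm.

If all arguments of $\tau_1$ equal $e_i$, its value is $e_i+O(\delta)$. If they are a mixture of $e_1$ and $e_2$, its value is some $n^{2-2k}Q_p$, which is $\tilde O(1/n)$ by Lemma 8(c). Moreover, Lemma 8(b) gives

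$$\|(F_i\otimes I)(V\otimes V)\|^2=\|(\Phi\otimes\Phi)(F_i^\top F_i)\|=\tilde O(n^{-1/2}).$$

So in $\tau_1((x_{\sigma_u})_u)$, every term containing an $F_i$ is $\tilde O(n^{-1/4})=O(\delta)$. By induction, for each fixed $j\ge1$ and all spins $\sigma_u\in\{1,2\}$,

$$\tau_j\big((x_{\sigma_u})_u\big)=\sum_{i=1}^2\mathbf 1[\sigma\equiv i]\,e_i+O(\delta).\tag{8}$$

Contracting the root with $x_{\sigma_0}/n^2$ gives $\mathbf 1[\text{all spins agree}]+O(\delta)$.

**Step 3: trees erase local errors.** Fix integers $s,b\ge1$, and put $\ell=s(b+1)$ and $A=A_\ell$. We claim that if $E$ acts on the two copies of at most $s$ leaves, then

$$(V_\ell\otimes V_\ell)^\top E\,(V_\ell\otimes V_\ell)=c(E)\,A\otimes A+O(n^{4s+1}\delta^b\|E\|)\tag{9}$$

for a scalar $c(E)$.

Expand $E$ into at most $n^{4s}$ products of matrix units. It then suffices to show $V_\ell^\top E'V_\ell=cA+O(\sqrt n\,\delta^b)$, with $c=O(1)$, when $E'$ is a product of contractions on at most $s$ marked leaves. We may assume $\sqrt n\,\delta^b\le1$.

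Evaluate the tree from the leaves upward. Each node produces a matrix of norm $O(1)$. At height $j$, this matrix is $A_j$ if no marked leaf lies below the node. At most $s-1$ nodes have marked leaves below two different children, so there are $b$ consecutive heights with no such node.

At these heights, a marked child with value $cA_j+\Delta$ gives its parent the value

$$cA_{j+1}+V^\top(\Delta\otimes A_j^{\otimes(k-2)})V.$$

By Lemma 8(b), $\|(\Delta\otimes I)V\|_F^2=\mathrm{Tr}\,\Phi(\Delta^\top\Delta)=\tilde O(1)\|\Delta\|_F^2$. Up to Frobenius error $O(\delta)\|\Delta\|_F$, we may therefore replace the second term first by $\Phi(\Delta)$ and then by $n^{-1}(\mathrm{Tr}\Delta)A_{j+1}$.

Start with $c=0$ and $\|\Delta\|_F=O(\sqrt n)$. After $b$ heights, every node is within $O(\sqrt n\,\delta^b)$ of a multiple of its unmarked value, and that multiple is bounded. The remaining heights increase the error by a constant factor. This proves (9).

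Choose $s=5K'$ and $b=5(4s+1+K')$. The error in (9) is then $O(n^{-K'}\|E\|)$, and taking norms gives $c(E)=O(\|E\|)$.

**Step 4: assembly.** Let $p=(k-1)^{\ell+1}$. Take one main copy of $\tau_{\ell+1}$ and $p+1$ auxiliary copies. Each copy has $p+1$ ports. Join every two auxiliary copies through a filter, which leaves one free port on each. Join $p$ of these free ports through filters to the leaves of the main copy, and join the last one through a filter to $Q$. The root of the main copy is $g$.

Each component is invariant under applying $(a,b,c,d)\mapsto(c,d,a,b)$ to all its ports. Hence $SgS=g$.

The number of filters does not depend on the exponent $j$ in (7). For large fixed $j$, we may therefore replace all filters by their rank-two parts, with total error $O(n^{-K'})$ after normalisation. Absorb each matrix $(\gamma_{ii'})$ into an adjacent auxiliary copy. Each filter now carries one spin. Each auxiliary copy has weight $\mathbf 1[\text{its spins agree}]+O(\delta)$, and $Q$ has weight $1+O(\delta)$. Summing over the internal spins gives

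$$g=\sum_{\sigma\in\{1,2\}^p}\omega(\sigma)\,\tau_{\ell+1}\big((x_{\sigma_u})_u\big)+O(n^{-K'}).$$

Let $d(\sigma)$ be the Hamming distance from $\sigma$ to a nearest constant assignment $i$. Any two unanimous auxiliary copies are adjacent, so they have the same spin. Thus at least $d(\sigma)$ copies are not unanimous, and $\omega(\sigma)=O(\delta^{d(\sigma)})$. For constant $\sigma$, we have $\omega(\sigma)=1+O(\delta)$.

Write the value at each node $u$ of height one in the main tree as $e_i+\Delta_u$. By (8), $\Delta_u=O(\delta)$, except at no more than $d(\sigma)$ nodes where it is $O(1)$. Expand according to the set $J$ of nodes at which $\Delta_u$ is chosen. Each term has the form

$$(V_\ell\otimes V_\ell)^\top E\,(V_\ell\otimes V_\ell)\,e_i,\qquad E\text{ supported on }J,\qquad\|E\|=O(\delta^{\max(|J|,d(\sigma))}).$$

Terms with $|J|>s$ are $O(n^{-K'})$. By (9), the others are multiples of $(A\otimes A)e_i$ up to $O(n^{-K'})$. The multiple is $1+O(\delta)$ when $\sigma$ is constant and $J=\emptyset$, and $O(\delta)$ otherwise. This proves (2). ∎

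## D PROOFS

### Proof of Lemma 2

**One sweep damps high levels.** Let $N_s=\sum(I-S_{xy})/2$, with the sum over the hypercube edges of direction $s$. We first use the path comparison of Diaconis & Saloff-Coste (1993).

Join $x$ to $y$ by changing bits in order. The transposition $S_{xy}$ is a product of swaps along this path, each used at most twice. Hence

$$\|(I-S_{xy})\psi\|^2\le4m\sum_{f\in\text{path}}\|(I-S_f)\psi\|^2.$$

Each edge lies on the paths of $W$ ordered pairs. Summing and using (4) gives

$$\sum_sN_s\succeq\Lambda/(8m).\tag{10}$$

Next we commute $e^{\kappa N_s}$ through the other layers, in the spirit of Aharonov et al. (2009) and Arad et al. (2016). Let $0<\kappa\le1/(48m)$. A layer $s'\ne s$ and the operator $e^{\kappa N_s}$ both factor over the squares with directions $s,s'$.

On one square, put $G_2=G\otimes G$ and $H=e^{2\kappa N_s}-I$, so that $0\preceq H\preceq8\kappa I$. The spectrum of $G_2$ lies in $[-\frac12,1]$, which gives $(I-G_2)^2\preceq3(I-G_2^2)$. Therefore

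$$G_2HG_2\preceq(1+\tfrac1m)H+(1+m)8\kappa(I-G_2)^2\preceq(1+\tfrac1m)H+I-G_2^2,$$

and so $G_2(I+H)G_2\preceq(I+H)^{1+1/m}$. Including the gate errors, the full layer $U_{s'}$ satisfies

$$\|e^{\kappa N_s}U_{s'}e^{-(1+1/m)\kappa N_s}\|\le e^{O(W\varepsilon)}.$$

Also $\|e^{\kappa N_s}U_s\|\le e^{O(W\varepsilon)}$, because $e^\kappa|\gamma|\le1$.

Let $\Sigma=U_m\cdots U_1$ be a sweep and let $\kappa_0=1/(144m)$. Moving $e^{\kappa_0N_s}$ through to layer $s$ keeps the exponent below $1/(48m)$. Thus $\|e^{\kappa_0N_s}\Sigma\|\le e^{O(mW\varepsilon)}$ for every $s$.

Each $N_s$ preserves the levels. Jensen's inequality on each level, together with (10), gives $\frac1m\sum_se^{2\kappa_0N_s}\succeq e^{2a\Lambda}$ with $a=1/(1152m^3)$. We conclude that

$$\|e^{a\Lambda}\Sigma\|\le e^{O(mW\varepsilon)}.$$

**Iteration.** Ideal gates commute with $\Lambda$, and errors change it by at most two. So for $|b|\le K\log n$,

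$$\|e^{2b\Lambda}\Sigma e^{-2b\Lambda}\|\le\exp O(mW\varepsilon n^{4K}).$$

The spectral radius is invariant under cyclic permutation of factors, and is at most the norm. Hence

$$\|e^{(b+a/2)\Lambda}\Sigma e^{-b\Lambda}\|^2\le\|e^{a\Lambda}\Sigma\|\,\|e^{2b\Lambda}\Sigma e^{-2b\Lambda}\|.$$

Apply this to successive sweeps, starting from $b=-K\log n$. The number of sweeps was chosen so that the final value of $b$ lies in $[1,2]$. Therefore

$$\|e^\Lambda Un^{K\Lambda}\|\le\exp O(N\varepsilon n^{4K})\le2.$$

This means $U^\top e^{2\Lambda}U\preceq4n^{-2K\Lambda}$, and the last inequality in (4) proves (a).

**Product vectors.** Expand $U^\top x^{\otimes W}$ in the gate errors. Ideal gates are contractions, fix $x^{\otimes W}$, and preserve the number of factors orthogonal to $x$. The terms with $j$ errors have at most $2j$ such factors, and total norm at most $(N\varepsilon)^j\le n^{-(4K+1)j}$. Hence

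$$U^\top x^{\otimes W}=x^{\otimes W}+\sum_Jx^{\otimes J^c}\otimes\varphi_J,\qquad\|\varphi_J\|\le n^{-K(|J|+1)}.$$

In the contraction with $\Omega$, a block that avoids $J$ contributes $y_b$. At most $|J|$ blocks meet $J$, and we bound these by their Frobenius norms. The relative error from one register is thus at most

$$\sum_Jn^{(k+1)|J|}\|\varphi_J\|\le n^{-K}(1+n^{-4})^W=o(1).$$

Taking the product over the $p$ registers proves (b). ∎

### Proof of Theorem 3

The use of high tensor powers to estimate a maximum over the sphere is standard; see Harrow (2013) and Dartois & McKenna (2026). Here the bare edges $\iota$ force the maximising vector to be nearly real.

Write $\mu=\mu(\mathbf T)$. The $n$ independent diagonal entries of $\mathbf T$ show that $\mu\to\infty$ in probability. Work on the good event, and note that $(1+O(n^{-1/6}))^W=e^{o(L)}$.

**Lower bound.** Apply Lemma 2(b) with $x$ a maximiser of $|T|$, taking each $\mathbf T$ and each $\iota$ as a block. With (3), this gives

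$$\|\Psi\|^{1/L}\ge(1-o(1))\mu^2.\tag{11}$$

**Upper bound.** Fix $s\in[0,1]$ and put $D=\exp(-\frac swvv^\top)$. Lemma 2(a), applied to $U_D$, gives

$$\|e^\Lambda D^{\otimes W}\Psi\|^2\le e^{o(L)}\sum_Jn^{-2K|J|}\|P_{J^c}D^{\otimes W}\Omega\|^2.$$

Use the integral formula for $P_{J^c}$, whose dimension factor is $\exp O(n\log\log n)=e^{o(L)}$. Bounding the blocks that meet $J$ by their Frobenius norms, we get

$$\|P_{J^c}D^{\otimes W}\Omega\|\le e^{o(L)}n^{(k+1)|J|}\Theta^L,$$

where

$$\Theta=\max_{y\in\mathbb C^n,\ \|y\|=1}\max(|T(Dy)|,1)^2\,\max(|y^\top D^2y|,\tfrac12)^{w/2-k}.$$

Up to a phase, $y=a\cos\phi+ib\sin\phi$ with $a,b$ real orthonormal and $0\le\phi\le\pi/4$. Then

$$y^\top D^2y=\cos2\phi-(1-e^{-2s/w})(y^\top v)^2.$$

By polarisation, $|T(Dy)-T(a)|=O((\phi+1/w)\mu)$. If $\phi\ge w^{-1/3}$, the second factor in $\Theta$ is $o(1)$. Otherwise it is at most $e^{-s\langle a,v\rangle^2}+o(1)$. Summing over $J$, we obtain

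$$\|e^\Lambda D^{\otimes W}\Psi\|^{1/L}\le\max_{\|a\|=1}T(a)^2e^{-s\langle a,v\rangle^2}+o(\mu^2).\tag{12}$$

At $s=0$, (11) and (12) prove (i). With $\psi=\Psi/\|\Psi\|$, they also give $\langle\psi,\Lambda\psi\rangle=o(L)$, by Jensen's inequality.

**Recovery.** Let $\rho_x$ be the partial trace of $\psi\psi^\top$ onto wire $x$. Cutting the joining edge at $x$ gives a positive multiple of $\rho_x$. Put $o_x=v^\top\rho_xv$, and let $\bar o$ be the average of $o_x$ over all wires. Jensen's inequality gives $\|D^{\otimes W}\psi\|\ge e^{-sL\bar o}$.

Given $\eta$ and the corresponding $\zeta\in(0,1)$, choose $s\in(0,1]$ with $e^{-s}\ge(1-\zeta)^2$. The maximum in (12) is then at most $\mu^2e^{-s(q-\eta)}$. Comparing with (11) gives $\bar o\ge q-\eta-o(1)$.

It remains to pass from the average to a given wire. The vector $\psi$ is invariant under translations of the last $\log_2L$ bits, so $o_x$ is constant on an orbit $\mathcal O$ of size $L$. Also $|o_x-o_y|\le2\|(I-S_{xy})\psi\|$. Average this over $x\in\mathcal O$ and all $y$, and use Cauchy–Schwarz and (4):

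$$|o_x-\bar o|=O\Big(\sqrt{\langle\psi,\Lambda\psi\rangle/L}\Big)=o(1).$$

Since $\eta$ is arbitrary, (5) proves (ii). ∎

### Proof of Corollary 4

For $\lambda>\lambda_c$, the function defining $\lambda_c$ increases somewhere, so $k\lambda^2t^{k-2}(1-t)$ exceeds one somewhere. Thus $q_*$ is a simple root and $q_*>\frac{k-2}{k-1}\ge\frac12$.

The number $q_*$ is a critical point of $t\mapsto\lambda t^{k/2}+\sqrt{k(1-t)}$. By (6), $\mathcal E'(\lambda)=q_*^{k/2}>0$. The function $\mathcal E$ is a limit of 1-Lipschitz functions, so it is continuous and $\mathcal E(\lambda)>\mathcal E(0)$.

We have $\mu/\sqrt n\to\mathcal E(\lambda)$, and near-maximisers of $|T|$ may be taken with $T(a)>0$. For odd $k$, this follows by changing the sign of $a$. For even $k$, it follows from $-T(a)\le-\langle\mathbf Z,a^{\otimes k}\rangle\le(\mathcal E(0)+o(1))\sqrt n$. At $\beta=0$, we have $\mu/\sqrt n\to\mathcal E(0)$. By Theorem 3(i), the cutoff $c_n\big(\sqrt n(\mathcal E(0)+\mathcal E(\lambda))/2\big)^{4L}$ detects the spike.

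Suppose $T(a)\ge(1-\zeta)\mu$. Compare with the model having the same noise and signal $\lambda'\in(\lambda_c,\lambda)$. This gives

$$(\lambda-\lambda')\langle a,v\rangle^k\ge(1-\zeta)\mathcal E(\lambda)-\mathcal E(\lambda')-o(1).$$

Taking $\lambda'$ close to $\lambda$, and then $\zeta$ small, verifies the hypothesis of Theorem 3(ii) with $q=q_*$.

If $\beta/\sqrt n\to\infty$, the bound $\mu(\mathbf Z)=O(\sqrt n)$ gives detection and verifies the hypothesis with $q=1$. ∎

### Proof of Theorem 5

Put

$$\theta=n^{k/4}L^{-(k-2)/4}\log^4n,\qquad t=\lceil L\log^8n\rceil,\qquad D=vv^\top+\xi(I-vv^\top).$$

We take $\xi=1$ when $\beta=0$, and $\xi=\log\log n$ in the spiked case. Write $\mathcal D=D^{\otimes2hL}$ and $Y_D=D^{\otimes2h}Y$. We first show that, with probability $1-O(L^2e^{-t})$,

$$\|\mathcal DX\|\le e^{O(L)}(\beta+\xi^h\theta)^{2L}.\tag{13}$$

**Symmetrised powers of $Y_D$.** Let $\ell\le L$, and let $P_{[i,j]}$ symmetrise wires $i,\dots,j$ in each register. Absorbing smaller symmetrisers into larger ones gives

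$$P_{[1,\ell]}Y_D^{\otimes\ell}P_{[1,\ell]}=H_\ell\cdots H_1,\qquad H_j=P_{[1,j]}(Y_D)_jP_{[j,\ell]}.$$

On $h$ registers, define $F_{\mathbf{ab}}=P_{[1,j]}(D^{\otimes h}E_{\mathbf{ab}})_jP_{[j,\ell]}$, where the $E_{\mathbf{ab}}$ are the matrix units on $(\mathbb R^n)^{\otimes h}$. Tracing one wire out of the symmetriser on $p$ wires gives $(n+p-1)/p$ times the symmetriser on the others. So both $\sum FF^\top$ and $\sum F^\top F$ have norm at most

$$\sigma_j^2=\xi^{2h}(2n/m_j)^h,\qquad m_j=\min(j,\ell-j+1).$$

Split $H_j$ according to its degree in $\mathbf Z$. The constant part has norm at most $\beta^2$. The linear part has two terms, each equal to $\beta$ times the tensor product of a contraction with a standard Gaussian series in the $F_{\mathbf{ab}}$. The quadratic part is

$$\sum_z\Big(\sum_{\mathbf a,\mathbf b}Z_{z\mathbf{ab}}F_{\mathbf{ab}}\Big)\otimes\Big(\sum_{\mathbf a,\mathbf b}Z_{z\mathbf{ab}}F_{\mathbf{ba}}\Big).$$

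Its mean has norm at most $\xi^{2h}\nu$, because $\sum E_{\mathbf{ab}}\otimes E_{\mathbf{ba}}$ is a swap. Call its centred part $H^\circ$.

By the pairing bound, each Wick pairing in $\mathbb E(H^\circ H^{\circ\top})^t$, with the indices $z$ fixed, has norm at most $\sigma_j^{4t}$. The admissible pairings and choices of $z$ are exactly those counted by $\mathbb E(\chi_\nu^2-\nu)^{2t}$. Thus

$$\mathbb E\,\mathrm{Tr}(H^\circ H^{\circ\top})^t\le n^{2hL}\sigma_j^{4t}\,\mathbb E(\chi^2_\nu-\nu)^{2t}\le\Big(O\big(\sigma_j^2(\sqrt{\nu t}+t)\big)\Big)^{2t}.$$

The same argument bounds the linear part by $O(\beta\sigma_j\sqrt t)$ in $L^{2t}$.

For either parity of $k$, we have $(n/L)^h(\sqrt{\nu t}+t)=O(\theta^2)$ and $\nu\le\theta^2$. By Markov's inequality and a union bound over $j\le\ell\le L$, with probability $1-O(L^2e^{-t})$,

$$\|H_j\|=O\big((L/m_j)^h(\beta+\xi^h\theta)^2\big).$$

Since $\prod_j(L/m_j)\le(\max_pL^p/p!)^2\le e^{2L}$, it follows that

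$$\|P_{[1,\ell]}Y_D^{\otimes\ell}P_{[1,\ell]}\|\le e^{O(L)}(\beta+\xi^h\theta)^{2L}\qquad(0\le\ell\le L).\tag{14}$$

**From symmetrisers to circuits.** Use (3), and apply Lemma 2(a) in every register on both sides:

$$\|\mathcal DX\|^2\le e^{O(L)}\sum_{J,J'}n^{-2K(|J|+|J'|)}\|P_{J^c}Y_D^{\otimes L}P_{J'^c}\|^2.$$

Here the projectors act register by register. At most $|J|+|J'|$ copies of $Y_D$ meet $J\cup J'$, and each has norm at most $n^{k+1}$. The other copies are symmetrised on both sides, so (14) applies to them. The remaining sum over $J,J'$ is $(1+n^{-8})^{4hL}=O(1)$. This proves (13).

**Detection.** Normalise the invariant as $I=\mathrm{Tr}(XX^\top)^r\ge0$. At $\beta=0$, (13) and $n^{2hL}\le e^{2hLr}$ give $I\le(O(\theta))^{4Lr}$, outside an event of probability $O(L^2e^{-t})$.

With $d=O(L\log^6n)$ the degree, we always have $I\le n^{O(d)}\|\mathbf Z\|_F^d$, so $\mathbb E_0I^4\le n^{O(d)}$. Since $d\log n=o(t)$, Cauchy–Schwarz shows that the exceptional event contributes $o(1)$ to $\mathbb E_0I^2$. Therefore

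$$(\mathbb E_0I^2)^{1/2}\le(O(\theta))^{4Lr}.\tag{15}$$

Now let $\beta\ge\theta\log n$. The contraction of $Y$ with $v$ in every index is

$$\sum_z\langle v^{\otimes h},T_zv^{\otimes h}\rangle^2\ge T(v)^2,$$

which exceeds $\beta^2/4$ with high probability. Also $\|Y\|_F\le2n^k$. Lemma 2(b), on $4h$ registers, and (3) give a constant $c>0$ such that

$$\|X\|\ge(c\beta)^{2L},\qquad I\ge(c\beta)^{4Lr}.\tag{16}$$

Since $\beta/\theta\to\infty$, (15) and (16) prove the detection claim. The claim about the expectation follows from $I\ge0$.

**Recovery.** Let $\rho=(XX^\top)^r/I$. Hölder's inequality gives

$$\mathrm{Tr}(\mathcal D^2\rho)\le\|\mathcal DX\|^2\,\frac{\mathrm{Tr}(XX^\top)^{r-1}}{\mathrm{Tr}(XX^\top)^r}\le n^{2hL/r}\frac{\|\mathcal DX\|^2}{\|X\|^2}\le e^{O(L)}.$$

The last step uses (13), (16) and $\xi^h\theta\le\beta$.

We have $\mathcal D=\xi^{\mathcal N}$, where $\mathcal N$ counts the wires orthogonal to $v$. Jensen's inequality gives $\mathrm{Tr}(\mathcal N\rho)=O(L/\log\xi)=o(L)$.

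Simultaneous translations of the registers commute with $X$, so all $L$ wires of a register have the same partial trace of $\rho$. In particular, the partial trace $\rho_e$ onto the cut wire satisfies $v^\top\rho_ev=1-o(1)$. The matrix $M_{\mathcal G_L,e}$ is a positive multiple of $\rho_e$, and (5) completes the proof. ∎

### Proof of Proposition 6

By orthogonal invariance, we may take $v$ uniform on the sphere. Let $v'$ be an independent copy. The Hermite component of degree $j$ of the likelihood ratio has squared norm $\beta^{2j}\mathbb E\langle v,v'\rangle^{kj}/j!$ (Kunisky et al. (2022)). Using Cauchy–Schwarz and $\mathbb E\langle v,v'\rangle^p\le(p/n)^{p/2}$, we get

$$\Big(\frac{\mathbb EI_{\mathcal G}(\mathbf T)-\mathbb E_0I_{\mathcal G}}{\mathrm{sd}_0I_{\mathcal G}}\Big)^2\le\sum_{j=1}^d\Big(\frac{e\,k^{k/2}\beta^2d^{k/2-1}}{n^{k/2}}\Big)^j=o(1).\qquad∎$$
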